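# Student Calibration of Self-normalized Block Sums beyond the Cramér Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the tail of Student's statistic, computed from $k$ separated block sums of a stationary series of length $n$, with that of the $t_{k-1}$ law. Assume a moment of order above three, a positive long-run variance, geometrically decaying dependence, $k=o(n^{1/3})$, and gaps of larger order than $k\log n+\log^2n$. Under geometric moment contraction the relative error tends to zero uniformly in $1\le x\le o(\sqrt{n/\log k})$. Under strong mixing it does so on a range shorter by a factor $\sqrt{\log n}$. No smoothness is needed. Normal approximation, by contrast, stops in general at $n^{1/6}$ even for independent data. Under an additional Cramér type condition, the relative error is $O(k^{3/2}n^{-1/2})$ for tail probabilities down to those exponentially small in the gap length. With suitable blocks, Bonferroni intervals for $p$ means are then correctly calibrated whenever $\log p=o(n)$, although they are long when $\log p$ is much larger than $k$. Examples show that the orders $n^{1/3}$, $\sqrt{n/\log k}$ and $n$ cannot be raised in general.

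## 1. Introduction

Self-normalization yields accurate approximations of small tail probabilities from a few moments. The benchmark is the following case of a theorem of Jing, Shao and Wang (2003), which refines Shao (1999).

**Theorem 1.1.** *Let $X_i$ be i.i.d. and nondegenerate, with $EX_1=0$ and $E|X_1|^3<\infty$. Put $S_n=\sum_{i\le n}X_i$ and $V_n^2=\sum_{i\le n}X_i^2$. For some $c>0$,*
$$\frac{P(S_n\ge xV_n)}{1-\Phi(x)}=1+O(1)\frac{(1+x)^3}{\sqrt n},\qquad 0\le x\le cn^{1/6}.$$

For skewed data the exponent $1/6$ is final, and replacing $\Phi$ by the $t_{n-1}$ law does not help. In multiple testing this limits the number $p$ of hypotheses to $\log p=o(n^{1/3})$; see Fan, Hall and Yao (2007) and Liu and Shao (2014).

Work on dependent data has aimed at recovering this range. Chen, Shao and Wu (2014), later published as Chen, Shao, Wu and Xu (2016), self-normalized sums over separated blocks. Under geometric dependence they reached $x=o(n^{1/8})$, or $\log p=o(n^{1/4})$. Further results for blocks are in Fan, Grama, Liu and Shao (2020) and Gao, Shao and Shi (2022). Jirak (2026) obtained both the error and the range of Theorem 1.1 with a debiased variance estimator, under geometric functional dependence and a moment of order above three.

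Chen, Shao and Wu also recommended Student quantiles as a small sample correction. In their simulations with ten interlaced blocks, the ratio to the Student tail stays near one at every threshold tried. We show that there is a general reason for this. If the number of blocks is $o(n^{1/3})$, Student calibration is not subject to the $n^{1/6}$ barrier. For stationary series with a moment of order above three, a positive long-run variance, geometric dependence and long enough gaps, we prove the following.

* Without any smoothness, the relative error vanishes for $x$ up to $\sqrt n$, apart from logarithmic factors. Up to those factors, this covers every threshold at which the confidence interval shrinks to a point.
* Under a Cramér type condition, it vanishes at all levels above $e^{-cm_2}$, where $m_2$ is the gap length.
* Under $\psi$-mixing and a stronger smoothness condition, it vanishes uniformly in all $x\ge1$.

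To our knowledge these statements are new even for independent data. Thresholds here are on Student's scale, where $x$ corresponds to a level of roughly $(1+x^2/k)^{-k/2}$. In terms of levels, the first result reaches $e^{-ck\log n}$, which is a logarithmic gain over Theorem 1.1. The second reaches any $e^{-o(n)}$ with suitable blocks. For bounded $x$ and growing $k$, our error bound is weaker than Jirak's.

The proof uses the inequality of Bakirov and Székely (2006) for Student's statistic under unequal variances. Ibragimov and Müller (2010) applied it to a fixed number of groups at a fixed level. We apply it to the error term of a local limit theorem, which we dominate by a normal scale mixture. A Fourier argument then removes the need for a density. For a fixed sample size and smooth densities, the limit of the tail ratio as $x\to\infty$ was studied by Bradley (1952), Hotelling (1961) and Zholud (2014).

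Section 2 gives the dependence conditions and Section 3 the results. Section 4 treats simultaneous confidence intervals. The proofs are in Section 5.

## 2. Dependence Measures

Throughout, $(X_i)_{i\in\mathbb Z}$ is strictly stationary. The constants $a_1,a_2>0$, $0<\tau\le1$ and $r>2$ are fixed.

### 2.1. Mixing

Let $\alpha(l)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(X_i,i\le0)$ and $B\in\sigma(X_i,i\ge l)$. Let $\psi(l)$ be the supremum of the same quantity divided by $P(A)P(B)$, over events of positive probability. Our first condition is
$$\alpha(l)\le a_1e^{-a_2l^\tau},\qquad l\ge1.\tag{2.1}$$
It is implied by the same bound on the $\beta$-mixing coefficients.

### 2.2. Functional dependence measures

Suppose that $X_i=G(\ldots,\varepsilon_{i-1},\varepsilon_i)$ with i.i.d. innovations. Let $\Delta_r(l)$ be the $L^r$ distance between $X_l$ and the variable obtained by replacing all $\varepsilon_i$, $i\le0$, with independent copies. The geometric moment contraction condition (Wu and Shao 2004; Wu 2005) is
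$$\Delta_r(l)\le a_1e^{-a_2l^\tau},\qquad l\ge1.\tag{2.2}$$

## 3. Main results

Let $\mu=EX_0$ and $S_l=\sum_{i=1}^l(X_i-\mu)$. Assume
$$\|X_0-\mu\|_r\le c_1,\qquad \sigma^2:=\sum_{i\in\mathbb Z}\operatorname{cov}(X_0,X_i)\ge c_2^2>0.\tag{3.1}$$
Fix $0<\delta\le1$ with $\delta<r-2$. The constants $c_0,A>0$ below depend only on $\delta$ and on the constants in the assumptions.

### 3.1. The Studentized Block Sum

Take integers $m_1\ge m_2\ge(\log n)^{2/\tau}$ such that $k=\lfloor n/(m_1+m_2)\rfloor\ge2$. The number $k$ may be bounded or may grow. For $1\le j\le k$ put
$$Y_j=\sum_{i=1}^{m_1}X_{(j-1)(m_1+m_2)+i}.$$
Let $\bar Y$ be their average, let $s^2=(k-1)^{-1}\sum_j(Y_j-\bar Y)^2$, and define
$$T_n=\frac{\sqrt k\,(\bar Y-m_1\mu)}{s},\qquad \Psi(x)=P(t_{k-1}\ge x).$$
If $s=0$, then $T_n$ is $+\infty$, $0$ or $-\infty$ according to the sign of the numerator.

Up to the factor $\sqrt{k/(k-1)}$, this is the big-block-small-block statistic of Chen, Shao and Wu. The case $m_1=m_2$ is their interlacing scheme. If $k\to\infty$ and $m_2=o(m_1)$, a fraction $1-o(1)$ of the data is used.

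### 3.2. Moderate Deviation without Smoothness

**Theorem 3.1.** *Assume (3.1) and one of (2.1), (2.2). Let $\ell_n=(\log n)^{1/\tau}$ under (2.1) and $\ell_n=1$ under (2.2), and put*
$$\eta_n(x)=\Big\{\frac{(k+x^2)\,\ell_n\log k}{n}\Big\}^{1/4}.$$
*If $km_1^{-\delta/2}\le c_0$, then*
$$\Big|\frac{P(T_n\ge x)}{\Psi(x)}-1\Big|\le A\{km_1^{-\delta/2}+\eta_n(x)\}$$
*for all $x\ge1$ such that $\eta_n(x)\le c_0$ and*
$$\Psi(x)\ge\exp(-c_0m_2^\tau).\tag{3.2}$$

For $x\le\sqrt n$, Lemma 5.1 gives $\Psi(x)\ge e^{-Ck\log n}$. So (3.2) holds automatically for large $n$ if $k\log n=o(m_2^\tau)$. In particular, let $r>3$, $\tau=1$, $k=o(n^{1/3})$ and $k\log n=o(m_2)$. Then
$$\frac{P(T_n\ge x)}{\Psi(x)}\to1\quad\text{uniformly in }1\le x\le o\Big(\sqrt{\frac{n}{\ell_n\log k}}\Big).$$

### 3.3. Deviations under a Cramér Type Condition

The restriction involving $\eta_n(x)$ is caused by lattice effects. It disappears if, for some $a_3,a_4>0$,
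$$|Ee^{iuS_l}|\le a_3\exp\{-a_4(l\min(u^2,1))^\tau\},\qquad u\in\mathbb R,\ l\ge1.\tag{3.3}$$
For i.i.d. data this follows from Cramér's condition $\limsup_{|u|\to\infty}|Ee^{iuX_0}|<1$. Section 4 verifies it for linear and ARCH type models.

**Theorem 3.2.** *Assume (3.1), (3.3) and one of (2.1), (2.2). If $km_1^{-\delta/2}\le c_0$, then for all $x\ge1$ satisfying (3.2),*
$$\Big|\frac{P(T_n\ge x)}{\Psi(x)}-1\Big|\le Akm_1^{-\delta/2}.$$

For a fixed number of interlaced blocks, with $r>3$ and $\tau=1$, the relative error is thus $O(n^{-1/2})$ at all levels down to $e^{-cn}$. Under stronger conditions (3.2) can be dropped as well.

**Theorem 3.3.** *Assume (2.1), (3.1) and*
$$|Ee^{iuS_l}|\le a_3(1+u^2)^{-a_4l},\qquad u\in\mathbb R,\ l\ge1.\tag{3.4}$$
*If $k\{m_1^{-\delta/2}+\psi(m_2)\}\le c_0$, then*
$$\sup_{x\ge1}\Big|\frac{P(T_n\ge x)}{\Psi(x)}-1\Big|\le Ak\{m_1^{-\delta/2}+\psi(m_2)\}.$$

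Condition (3.4) holds for i.i.d. data with a density of bounded variation. It also holds for any series observed with independent additive noise of that kind.

### 3.4. Sharpness

**Theorem 3.4.** *Write $R_n(x)=P(T_n\ge x)/\Psi(x)$.*

1. *Let $1-X_i$ be i.i.d. standard exponential, and let $k/\sqrt{m_1}\to a\in(0,\infty)$, so that $k\asymp n^{1/3}$. Then $\liminf R_n(k^{5/4})\ge e^{2a/3}$.*
2. *Let $X_i$ be i.i.d. fair signs, and let $k\asymp n^a$ with $0<a<1/3$. For some $C$, the supremum of $R_n(x)$ over $1\le x\le C\sqrt{n/\log k}$ tends to infinity.*
3. *Let $k\ge2r+1$ and $n^{-\tau}\log\Psi(x_n)\to-\infty$. There are processes, one for each $n$, that satisfy (2.1), (2.2), (3.1) and (3.3) with constants free of $n$, and for which $R_n(x_n)\to\infty$.*

We do not claim that the exponent $1/4$ in $\eta_n$, or the factor $\ell_n$ under mixing, is optimal. For growing $k$ there is room between $m_2^\tau$ in (3.2) and $n^\tau$ in part 3. Nonstationary series and blocks without gaps are not treated.

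## 4. Applications

Let $(Z_{i1},\ldots,Z_{ip})$, $1\le i\le n$, be a stationary vector series with means $\mu_1,\ldots,\mu_p$. The dependence between components is arbitrary. Fix $0<\alpha_0\le0.3$ and let $x_p$ solve $\Psi(x_p)=\alpha_0/(2p)$; then $x_p\ge1$. With $\bar Y_l$ and $s_l$ computed from component $l$, consider the intervals
$$I_l=\frac{\bar Y_l}{m_1}\pm\frac{x_ps_l}{m_1\sqrt k}.$$
Applying Theorem 3.2 to each component and to its negative gives the following.

**Corollary 4.1.** *Suppose that all components satisfy the hypotheses of Theorem 3.2 with common constants, and that $\log(2p/\alpha_0)\le c_0m_2^\tau$. Then, for the open intervals $I_l$,*
$$P(\mu_l\notin I_l\text{ for some }l)\le\sum_{l=1}^pP(\mu_l\notin I_l)=\alpha_0\{1+O(km_1^{-\delta/2})\}.$$

Every sequence with $\log p=o(n^\tau)$ is covered. Choose $m_2=o(n)$ with $m_2\ge n/\log n$ and $\log p=o(m_2^\tau)$, and take $m_1=\lfloor\sqrt{nm_2}\rfloor$. Under Theorem 3.3 the same conclusion holds, with the error given there, for every $p$. Without smoothness, Theorem 3.1 covers $\log p\le ck\log n$ when $k=o(m_1^{\delta/2})$ and $k\log n=o(m_2^\tau)$.

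The price of a very large $p$ is length. The half-length is of order $x_p/\sqrt n$. The quantile $x_p$ is of order $\sqrt{\log 2p}$ when $\log p=O(k)$, and it grows like $\sqrt k\,p^{1/(k-1)}$ beyond that. The ordinary $t$ interval for skewed data loses its calibration at $\log p\asymp n^{1/3}$, whereas these intervals widen and keep it.

**Example 4.1** (Linear processes). Let $X_i=\sum_{j\ge0}b_j\varepsilon_{i-j}$ with $|b_j|\le Ce^{-cj^\tau}$ and $\sum b_j\ne0$. Suppose that $\varepsilon_0\in L^r$ satisfies Cramér's condition. Then (2.2) and (3.1) hold. All but a bounded number of $\varepsilon_1,\ldots,\varepsilon_l$ enter $S_l$ with a coefficient of modulus at least $|\sum b_j|/2$. Since $|Ee^{iu\varepsilon_0}|\le e^{-c\min(u^2,1)}$, (3.3) follows.

**Example 4.2** (ARCH type processes). Let $X_i=\sigma_i\varepsilon_i$, where $\varepsilon_i$ has a symmetric density and $\sigma_i$ is a function of $(|\varepsilon_j|)_{j<i}$ bounded away from zero. Conditioning on all the $|\varepsilon_j|$ gives $|Ee^{iuS_l}|\le E\prod_{i\le l}|\cos(u\sigma_i\varepsilon_i)|$. Now integrate from $i=l$ downwards, using
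$$(E|\cos v\varepsilon_0|)^2\le(1+E\cos2v\varepsilon_0)/2\le e^{-c\min(v^2,1)}.$$
This proves (3.3). Theorem 3.2 therefore applies to such ARCH and GARCH models whenever the moment and dependence conditions hold.

## 5. Proofs

We first compare independent block sums with normal ones, assuming a smoothed local limit theorem. We then prove that local theorem and couple the blocks with independent copies. The letters $c,C$ denote positive constants, which are absolute in Sections 5.1 and 5.2.

### 5.1. Gaussian measure of cones

For $y\in\mathbb R^k$ write $S=\sum y_j$ and $V^2=\sum y_j^2$. For $0<\theta\le1$ put $b=\sqrt{k(1-\theta^2)}$ and
$$\mathcal C(\theta)=\{S>0,\ V^2-S^2/k\le\theta^2V^2\}=\{S>0,\ S\ge bV\}.$$
This is the circular cone around the diagonal whose half-angle has sine $\theta$. Student's statistic of $y$ is at least $x>0$ exactly when $y\in\mathcal C(\theta)$, where
$$\theta^2=(k-1)/(k-1+x^2).\tag{5.1}$$
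Moreover $x\ge1$ if and only if $b\ge1$. Let $\gamma(\theta)=\Psi(x)$ be the standard normal measure of $\mathcal C(\theta)$. For $v>-k$ put $\theta_v=\theta\sqrt{1+v/k}$.

We use the following theorem of Bakirov and Székely (2006); see also Ibragimov and Müller (2010, Theorem 1). *For $k\ge2$ independent centered normal variables with arbitrary positive variances, the two-sided $t$ test of any nominal level at most $0.083$ rejects with probability at most that level.* By symmetry, the joint law $Q$ of such variables satisfies
$$Q(\mathcal C(\theta))\le13\,\gamma(\theta),\qquad0<\theta\le1.\tag{5.2}$$

**Lemma 5.1.**

(a) *$\gamma(\theta)\le\theta^{k-1}$ and $\gamma(\theta)\asymp\theta^{k-1}/(1+b)$.*

(b) *If $b\ge1/2$ and $0\le a\le1/8$, then $\gamma(\theta_a)-\gamma(\theta_{-a})\le Ca\gamma(\theta)$.*

(c) *For $Q$ as above and $v>-k$, $\ Q(\mathcal C(\theta_v\wedge1))\le C(1+|v|)^{1/2}e^{v/2}\gamma(\theta)$.*

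*Proof.* Under the standard normal law, $1-S^2/(kV^2)$ has the beta law with parameters $(k-1)/2$ and $1/2$. Hence
$$\gamma(\theta)=c_k\int_0^\theta t^{k-2}(1-t^2)^{-1/2}dt,\qquad c_k\asymp\sqrt k.$$
Rescaling $t$ gives $\gamma(\theta)\le\theta^{k-1}\gamma(1)$. The bound $1-t^2\ge b^2/k$ gives $\gamma(\theta)\le C\theta^{k-1}/b$. For the lower bound, integrate over $[\theta(1-1/k),\theta]$, where $1-t^2\le(b^2+2)/k$. This proves (a).

In (b), the interval of integration has length at most $Ca\theta/k$. On it, $t^{k-2}\le C\theta^{k-2}$ and $1-t^2\ge b^2/(2k)$. Now use (a).

For (c), let $b'$ correspond to $\theta_v\wedge1$. Then $b^2\le b'^2+|v|$ and $(\theta_v/\theta)^{k-1}\le e^{(v+1)/2}$. Apply (5.2) and (a). ∎

### 5.2. A comparison for independent blocks

Let $\phi$ be the standard normal density. Let $w(y)=1/\{\pi(1+y^2)\}$ be the Cauchy density, which is a scale mixture of centered normal densities. Fix an even Schwartz function $K$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $K_\Lambda(y)=\Lambda K(\Lambda y)$.

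**Proposition 5.1.** *There is an absolute $\eta_0>0$ with the following property. Let $F$ be a probability law on $\mathbb R$ such that*
$$|F*K_\Lambda-\phi|\le\epsilon w,\qquad k\epsilon\le1.\tag{5.3}$$
*If $b\ge1/2$ and $\eta:=(\log k)^{1/4}(\theta\Lambda)^{-1/2}\le\eta_0$, then*
$$|F^{\otimes k}(\mathcal C(\theta))-\gamma(\theta)|\le C(k\epsilon+\eta)\gamma(\theta).$$

*Proof.* Write $\gamma=\gamma(\theta)$, $\rho=\sqrt\eta$ and $q=F*K_\Lambda$. Note that $\theta\Lambda=\eta^{-2}\sqrt{\log k}$.

Let $J$ be the Fejér density with spectrum $[-\Lambda,\Lambda]$. Then $F*J=q*J\le1$, and so
$$F(I)\le C|I|\quad\text{for every interval with }|I|\ge1/\Lambda.\tag{5.4}$$

*Step 1: the apex.* Let $\mathcal A=\mathcal C(\theta)\cap\{S<\rho b\sqrt k\}$. On $\mathcal A$ we have $V\le\rho\sqrt k$. Thus $0<S/k\le\rho$ and $\sum(y_j-S/k)^2\le k\rho^2\theta^2$. It follows that $\sum(y_j-a)^2\le2k\rho^2\theta^2$ for one of the at most $2/\theta$ points $a\in\rho\theta\mathbb Z\cap[0,\rho]$.

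Since $\rho\theta\ge1/\Lambda$, (5.4) gives $\int e^{-(y-a)^2/(2\rho^2\theta^2)}dF\le C\rho\theta$. By Markov's inequality and Lemma 5.1(a),
$$F^{\otimes k}(\mathcal A)\le(C\rho)^k\theta^{k-1}\le C\eta\gamma.\tag{5.5}$$
The same bound holds for the standard normal law.

*Step 2: a majorant and a minorant.* There is a real entire function $B$ of exponential type $2\pi$ with $|B(v)-\operatorname{sgn}v|\le(\sin\pi v/\pi v)^2$ (Vaaler 1985). It yields the Beurling–Selberg bounds for $1_{[-a,0]}(v)$, namely
$$\tfrac12\Big\{B\Big(\frac{v+a}\eta\Big)-B\Big(\frac v\eta\Big)\Big\}\pm\tfrac12\Big\{\operatorname{sinc}^2\frac{\pi(v+a)}\eta+\operatorname{sinc}^2\frac{\pi v}\eta\Big\},$$
where $\operatorname{sinc}t=(\sin t)/t$. Integrate these against $\frac12e^{-a/2}da$ over $a>0$. We obtain integrable functions $g_-\le e^{v/2}1\{v\le0\}\le g_+$ with spectrum in $[-2\pi/\eta,2\pi/\eta]$.

Put $H_-(v)=e^{-v/2}g_-(v)$ and $H_+(v)=e^{-(v-\eta)/2}g_+(v-\eta)$. Then $H_-\le1\{v\le0\}$ and $H_+\ge1\{v\le\eta\}$. Also
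$$|H_\pm(v)|\le\frac{Ce^{-v/2}}{1+v^2},\qquad H_+(v)-H_-(v)\le Ce^{-v/2}\Big\{\frac{\eta^2}{\eta^2+v^2}+\frac{\eta}{1+v^2}\Big\},\tag{5.6}$$
and, by Fourier inversion,
$$H_\pm(v)=\int_{|\xi|\le4\pi/\eta}e^{-(1+i\xi)v/2}\beta_\pm(\xi)\,d\xi,\qquad|\beta_\pm|\le C.\tag{5.7}$$

As in Shao (1997), we describe the cone by minimizing over a scale parameter. For $\lambda>0$ let
$$W_\lambda=\theta^{-2}\sum_j(\lambda y_j-1)^2-k=\theta^{-2}(\lambda^2V^2-2\lambda S+b^2).$$
Suppose that $S>0$ and put $R=b^2V^2/S^2$. The minimum of $W_\lambda$ is $W_*=(b/\theta)^2(1-1/R)$, and $W_*\le v$ if and only if $y\in\mathcal C(\theta_v\wedge1)$. At $\lambda=ub^2/S$ the value of $W_\lambda$ is
$$W^{(u)}=(b/\theta)^2\{u^2(R-1)+(u-1)^2\}.\tag{5.8}$$

Let $\varsigma=\rho\theta/b$, which is at most $1/2$. Choose a smooth $\chi\ge0$ supported in $[1-\varsigma,1+\varsigma]$, with $\int\chi(u)\,du/u=1$ and $\|\chi^{(4)}\|_1\le C\varsigma^{-4}$. Set $\lambda_1=2b/(\rho\sqrt k)$ and
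$$h_\pm(y)=\int_0^{\lambda_1}\chi(\lambda S/b^2)H_\pm(W_\lambda)\frac{d\lambda}\lambda.$$
These bounded functions vanish for $S\le0$. For $S>0$ they equal
$$\int\chi(u)1\{ub^2\le\lambda_1S\}H_\pm(W^{(u)})\,\frac{du}u.$$
If $W^{(u)}\le0$, then $y\in\mathcal C(\theta)$. Conversely, on $\mathcal C(\theta)$ we have $R\le1$, so $W^{(u)}\le\eta$ on the support of $\chi$. Therefore
$$h_-\le1_{\mathcal C(\theta)}\le h_++1_{\mathcal A}.\tag{5.9}$$

*Step 3: Gaussian integrals.* Split the values of $W^{(u)}$ into unit intervals and use $W^{(u)}\ge W_*$. By Lemma 5.1(c), every $Q$ as in (5.2) satisfies
$$\int_{S>0}\frac{e^{-W^{(u)}/2}}{1+(W^{(u)})^2}\,dQ\le C\gamma\sum_{l\in\mathbb Z}(1+|l|)^{-3/2}\le C\gamma.\tag{5.10}$$
So $\int|h_\pm|\,dQ\le C\gamma$.

By (5.3),
$$|q^{\otimes k}-\phi^{\otimes k}|\le(\phi+\epsilon w)^{\otimes k}-\phi^{\otimes k}.$$
The right side is a positive mixture of laws $Q$, with total mass $(1+\epsilon)^k-1\le2k\epsilon$. Hence
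$$\Big|\int h_\pm\,(q^{\otimes k}-\phi^{\otimes k})\Big|\le Ck\epsilon\gamma.\tag{5.11}$$

Next let $\eta\le a\le1/128$ and $|W^{(u)}|\le a$. By (5.8), $(b/\theta)^2|R-1|\le8a$. Thus $R\ge1/2$ and $|W_*|\le16a$. By Lemma 5.1(b), this event has standard normal probability at most $Ca\gamma$. Sum the second bound in (5.6) over dyadic $a$, and use (5.10) where $|W^{(u)}|>1/128$. This gives
$$\int(h_+-h_-)\,\phi^{\otimes k}\le C\eta\gamma.\tag{5.12}$$

*Step 4: removal of the smoothing.* We claim that
$$\Big|\int h_\pm\,dF^{\otimes k}-\int h_\pm\,q^{\otimes k}\Big|\le C\eta\gamma.\tag{5.13}$$
Write $\chi(u)=\int e^{i\zeta u}\hat\chi(\zeta)d\zeta$, where $|\hat\chi(\zeta)|\le C\min\{1,|\varsigma\zeta|^{-4}\}$. With $z=1+i\xi$, (5.7) gives
$$\chi(\lambda S/b^2)H_\pm(W_\lambda)=\iint\hat\chi(\zeta)\beta_\pm(\xi)\,e^{zk/2}\prod_{j}g(y_j)\,d\xi\,d\zeta,\tag{5.14}$$
where
$$g(y)=\exp\Big\{-\frac{z(\lambda y-1)^2}{2\theta^2}+\frac{i\zeta\lambda y}{b^2}\Big\}.$$

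Put $t=\lambda_1/\lambda\ge1$, $M=\theta\Lambda/\lambda$ and $Z=\Lambda b^2/(2\lambda)$. Since $\lambda_1\le2/\rho$ and $|z|\le C/\eta$,
$$M^2/|z|^2\ge ct^2\eta^{-1}\log k,\qquad\varsigma Z\ge ct\sqrt k/\eta.\tag{5.15}$$

In the variable $v=(\lambda y-1)/\theta$, the function $g$ is a unimodular constant times $e^{-zv^2/2+i\nu v}$, where $\nu=\zeta\theta/b^2$. Its Fourier transform at $\omega$, and the first two derivatives of that transform, are bounded by $C\exp\{-(\omega-\nu)^2/(4|z|^2)\}$. Convolution with $K_\Lambda$ leaves the frequencies $|\omega|\le M$ unchanged. If $|\zeta|\le Z$, then $|\nu|\le M/2$, and two integrations by parts give
$$|g-g*K_\Lambda|\le C|z|\,e^{-M^2/(16|z|^2)}(1+v^2)^{-1}.$$
By (5.4), $\int(1+v^2)^{-1}dF\le C\theta/\lambda\le C\theta M$. Thus, by (5.15),
$$\Big|\int g\,dF-\int gq\Big|\le C\theta\eta^{-2}k^{-ct^2/\eta},\qquad|\zeta|\le Z.\tag{5.16}$$

For a standard normal $N$ and any $a$,
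$$Ee^{-(aN-1)^2/(2\theta^2)}=\frac{\theta}{\sqrt{\theta^2+a^2}}\exp\Big\{-\frac1{2(\theta^2+a^2)}\Big\}\le\theta e^{-1/2}.$$
Since $|q|\le\phi+\epsilon w$, it follows that $\int|gq|\le(1+\epsilon)\theta e^{-1/2}$. Applying (5.16) with $\xi=\zeta=0$ gives $\int|g|\,dF\le(1+2/k)\theta e^{-1/2}$ when $\eta_0$ is small. Both bounds hold for all $\xi$ and $\zeta$.

Now integrate (5.14) against $F^{\otimes k}$ and against $q^{\otimes k}$. For $|\zeta|\le Z$ use (5.16) and $|a^k-a'^k|\le k|a-a'|\max(|a|,|a'|)^{k-1}$. For $|\zeta|>Z$ use the decay of $\hat\chi$. The two integrals differ by at most
$$C\eta^{-1}\varsigma^{-1}\theta^k\big\{k\eta^{-2}k^{-ct^2/\eta}+(\varsigma Z)^{-3}\big\}.$$
By Lemma 5.1(a), $\varsigma^{-1}\theta^k\le Ck\eta^{-1/2}\gamma$. So the difference is at most
$$C\gamma\{\eta^{-7/2}k^{2-ct^2/\eta}+\eta^{3/2}t^{-3}\}.$$
Integrating against $dt/t$ over $t\ge1$ proves (5.13) for small $\eta_0$.

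The proposition follows from (5.5), (5.9) and (5.11)–(5.13). ∎

### 5.3. A smoothed local limit theorem for one block

Assume (3.1) and one of (2.1), (2.2). Normalize so that $\mu=0$ and $\sigma=1$, and fix $r'\in(2+\delta,r)$. Let $m$ be large and put $\epsilon_m=m^{-\delta/2}$. Let $F$ be the law of $S_m/\sqrt m$ and $f$ its characteristic function.

Set $\ell=\lceil(B_0\log m)^{1/\tau}\rceil$. By taking $B_0$ large, we can make the dependence coefficient at lag $\ell$ smaller than any prescribed power of $1/m$.

Let $\mathcal F_i$ be generated by the observations up to time $i$ under (2.1), and by the innovations up to time $i$ under (2.2). We need four standard facts.

(F1) *$\|S_l\|_{r'}\le C\sqrt l$.*

Under mixing this follows from Shao and Yu (1996, Theorem 4.1). Under (2.2) it follows from Burkholder's inequality, as in Section 6 of Chen, Shao and Wu (2014).

(F2) *With $\gamma_l=Ce^{-cl^\tau}$, for $0\le j\le l$,*
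$$\|E(X_i\mid\mathcal F_{i-l})\|_{r'}\le\gamma_l,\qquad\|E(X_iX_{i-j}\mid\mathcal F_{i-l})-EX_iX_{i-j}\|_{r'/2}\le\gamma_l.$$

The first bound, and the second for $j\le l/2$, follow from (2.2) by resampling. Under (2.1) they follow from McLeish's (1975) inequality $\|E(\xi\mid\mathcal F)-E\xi\|_a\le6\alpha^{1/a-1/a'}\|\xi\|_{a'}$, $1\le a\le a'$, where $\alpha$ is the mixing coefficient between $\xi$ and $\mathcal F$. For $j>l/2$, condition first on $\mathcal F_{i-j}$.

(F3) *Sums over intervals $I_j$ separated by gaps of length at least $l$ can be coupled with independent variables having the same marginal laws, with $L^1$ errors at most $C|I_j|e^{-cl^\tau}$.*

Under (2.2), resample for each interval the innovations that precede the gap before it. Under (2.1), use successively the following result (Dedecker and Prieur 2004): a real variable $\xi$ has a copy independent of $\mathcal F$ at $L^1$ distance at most $C\alpha^{1/2}\|\xi\|_2$.

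(F4) *For some $\kappa_1>0$, all $l\le m$ and all $y\ge1$,*
$$P(|S_l|>y\sqrt m)\le Ce^{-cy^2}+C\epsilon_mm^{-\kappa_1}y^{-2}.$$

To see this, cut the sum into pieces of length $\ell$ and apply (F3) to the odd pieces and to the even pieces. For independent centered $\xi_j$, the Fuk–Nagaev inequality (Nagaev 1979) states that
$$P\Big(\Big|\sum\xi_j\Big|>x\Big)\le Cx^{-r'}\sum E|\xi_j|^{r'}+2\exp\Big(-cx^2\Big/\sum E\xi_j^2\Big).$$
With (F1), this bounds our probability by $Ce^{-cy^2}+C(\ell/m)^{r'/2-1}y^{-r'}+m^{-D}$, where $D$ is as large as we wish. That suffices for $y\le m^{D/4}$. For larger $y$, use the bound $Cy^{-r'}$ from (F1).

The next lemma is a localized form of Rio's (1995) version of the Lindeberg method.

**Lemma 5.2.** *Let $l\le m$, and let $h\in C^3$ have its first three derivatives bounded in modulus by a function $\omega$. Put $d(h)=Eh(S_l/\sqrt m)-Eh(N\sqrt{l/m})$.*

(a) *If $\omega\equiv1$, then $|d(h)|\le C\epsilon_m$.*

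(b) *If $\omega(y)=e^{-|y-a|}$, then $|d(h)|\le C\epsilon_m(e^{-c|a|}+m^{-\kappa_2})$ for some $\kappa_2>0$.*

*Proof.* Put $U_j=S_j/\sqrt m$, and let $\omega_j$ be the supremum of $\omega$ between $U_{j-1}$ and $U_j$. Let $\Omega=\max_{j\le l}\|\omega_j\|_{r''}$, where $1/r''=1-(2+\delta)/r'$. In case (b),
$$\omega_j\le e^{-|a|/2}+1\{|U_{j-1}|\vee|U_j|>|a|/2\}.$$
By (F4) it therefore suffices to prove $|d(h)|\le C\epsilon_m\Omega$ in both cases.

Let $h_i(y)=Eh(y+N\sqrt{(l-i)/m})$. Its first three derivatives are bounded by $C\omega$, and
$$h_{i-1}=h_i+h_i''/(2m)+O(m^{-3/2}\omega).$$
We have $d(h)=\sum_{i\le l}E\{h_i(U_i)-h_{i-1}(U_{i-1})\}$.

Fix $i$ and write $g=h_i$. Between $U_{j-1}$ and $U_j$, the function $g''$ varies by at most $C\epsilon_m\omega_j|X_j|^\delta$. By Taylor's formula and Hölder's inequality, the $i$th summand is
$$m^{-1/2}EX_ig'(U_{i-1})+(2m)^{-1}E(X_i^2-1)g''(U_{i-1})+O(\epsilon_m\Omega/m).$$

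Write $g'(U_{i-1})$ as $g'(0)$ plus its successive increments, and linearize each increment. The remainder at time $i-j$ is $\mathcal F_{i-j}$-measurable, so (F2) gives
$$m^{-1/2}EX_ig'(U_{i-1})=\frac1m\sum_{j=1}^{i-1}\big\{EX_iX_{i-j}\,g''(U_{i-j-1})+O(\epsilon_m\Omega\gamma_j)\big\}.$$
Expanding $g''(U_{i-j-1})$ into its increments in the same way gives, for $0\le j<i$,
$$|\operatorname{cov}(X_iX_{i-j},g''(U_{i-j-1}))|\le C\epsilon_m\Omega\sum_{j'>j}\gamma_{j'}.$$
Also $|Eg''(U_{i-j-1})-Eg''(U_{i-1})|\le Cj\epsilon_m\Omega$ and $|EX_0X_j|\le C\gamma_j$. The $i$th summand therefore equals
$$\frac1{2m}\Big(\sum_{|j|<i}EX_0X_j-1\Big)Eg''(U_{i-1})+O(\epsilon_m\Omega/m).$$
Since $\sigma=1$, the first terms add up to $O(\Omega/m)$. ∎

**Lemma 5.3.** *There are $\kappa\in(0,1/4)$ and $D$ with the following property. If $\Lambda\ge m^\kappa$ and*
$$|f(t)|\le|t|^{-D}\quad\text{for }m^\kappa/2\le|t|\le2\Lambda,\tag{5.17}$$
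*then $|F*K_\Lambda-\phi|\le C\epsilon_mw$.*

*Proof.* Choose $L\in(m^\kappa/2,m^\kappa]$ such that $\Lambda/L$ is a power of two. For $\lambda\ge1$ and any fixed $j$,
$$|F*K_\lambda(y)|\le C\lambda P(|S_m|\ge|y|\sqrt m/2)+C_j\lambda(1+\lambda|y|)^{-j}.\tag{5.18}$$

We first prove the claim for $K_L$. For $|y|\ge L$ it follows from (5.18) and (F4), provided $\kappa\le\kappa_1$.

For $|y|<L$, divide $[1,m]$ into three intervals of length $m/3+O(\ell)$, separated by two gaps of length $\ell$. Let $f_1,f_2,f_3$ be the characteristic functions of the three sums divided by $\sqrt m$. Let $f_{12}$ and $f_{23}$ refer to two adjacent intervals together with the gap between them.

If $G_1,G_2$ are the normalized gap sums, then $E|(e^{itG_1}-1)(e^{itG_2}-1)|\le Ct^2\ell/m$. Together with (F3) this gives, for $|t|\le2L$,
$$f=f_1f_{23}+f_{12}f_3-f_1f_2f_3+O(L^2\ell/m).$$
For each of the five intervals $I$ put $d_I(t)=f_I(t)-e^{-|I|t^2/(2m)}$. Lemma 5.2(a) gives $|d_I|\le CL^3\epsilon_m$. Substituting, we find
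$$f=e^{-t^2/2}+e^{-t^2/6}(d_{12}+d_{23})-e^{-t^2/3}d_2+O(L^6\epsilon_m^2+L^2\ell/m).$$

Multiply by the Fourier transform of $K_L$ and invert. Dropping that factor from the explicit terms costs $O(e^{-L^2/7})$. The inverse transform at $y$ of each term containing $d_I$ has the form $d(h)$, where $h$ is a normal density centered at $y$ with variance $1/3$ or $2/3$. By Lemma 5.2(b),
$$|F*K_L(y)-\phi(y)|\le C\epsilon_m(e^{-c|y|}+m^{-\kappa_2})+C(L^7\epsilon_m^2+L^3\ell/m).$$
For small $\kappa$ and $|y|<L$, this is at most $C\epsilon_mw(y)$. Fix such a $\kappa$.

Finally let $\lambda=L,2L,\ldots,\Lambda/2$. The function $F*(K_{2\lambda}-K_\lambda)$ is bounded by $C\lambda^{1-D}$, by (5.17). It is also bounded by $C\lambda(1+|y|)^{-r'}$, by (5.18) and (F1). A weighted geometric mean of the two bounds is $C\lambda^{1-D(1-2/r')}w(y)$. For large $D$, the sum over $\lambda$ is at most $C\epsilon_mw(y)$. ∎

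**Lemma 5.4.** *Condition (5.17) holds with $\Lambda=c\sqrt m$ under (2.2), and with $\Lambda=c\sqrt{m/\ell}$ under (2.1).*

*Proof.* Put $u=t/\sqrt m$. It suffices to show that $|f(t)|\le m^{-D}$ on the stated range.

*Under (2.2).* We condition on separating innovations, as in Götze and Hipp (1983) and Jirak (2016). Replace $X_i$ by $\tilde X_i=E(X_i\mid\varepsilon_{i-\ell+1},\ldots,\varepsilon_i)$. This changes $f(t)$ by at most $m^{-D-1}$.

Let $l=\lceil u^{-2}\rceil$. In $[1,m-\ell]$ place $\nu\ge c\min(t^2,m/\ell)$ intervals of length $l$, separated by gaps of length $2\ell$. For each interval, let $R$ be the sum of those $\tilde X_i$ whose windows meet it. These sums depend on disjoint sets of innovations. Conditioning on the innovations outside the intervals and applying the Cauchy–Schwarz inequality gives
$$|f(t)|\le\big(Ee^{iu(R-R')}\big)^{\nu/2}+m^{-D-1}.$$
Here $R'$ is obtained from $R$ by resampling the innovations in its interval, which we may take to be $[1,l]$.

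By (2.2), the terms of $R-R'$ with $i>l$ have total $L^2$ norm $O(1)$. In the remaining terms of $R'$, resampling the innovations up to time $0$ as well costs $O(1)$. Thus $R-R'$ is within $O(1)$ in $L^2$ of the difference of two independent copies of $S_l$. Lemma 5.2(a), with $l$ in place of $m$, now gives
$$Ee^{iu(R-R')}\le|Ee^{iuS_l}|^2+C|u|\le(e^{-1/2}+C|u|^\delta)^2+C|u|\le1/2$$
for $|u|\le2c$ with $c$ small. Since $\nu\ge cm^{2\kappa}$, the claim follows.

*Under (2.1).* We use an expansion of the type introduced by Tikhomirov (1980). Write $S_m=B_0'+B_1'+\cdots+B_\nu'$, where $\nu=\lfloor m/\ell\rfloor$ and $B_1',\ldots,B_\nu'$ are consecutive sums of length $\ell$. Put
$$P_j=e^{iu(B_0'+\cdots+B_j')},\qquad p_j=EP_j,\qquad\xi_j=e^{iuB_j'}-1,\qquad\varrho=|u|\sqrt\ell\le2c.$$
With $s_0=\lceil(D+2)\log_2m\rceil$, we have the identity
$$P_j=P_{j-1}+\sum_{s=1}^{s_0}\xi_j\cdots\xi_{j-s+1}P_{j-s-1}+\xi_j\cdots\xi_{j-s_0}P_{j-s_0-1},\qquad j>s_0.$$

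Separate odd and even factors by the Cauchy–Schwarz inequality, and apply (2.1) to the bounded variables $|\xi_j|^2$. For $B_0$ large this gives $E|\xi_1\cdots\xi_s|\le(C\varrho)^s+m^{-D-3}$ for $s\le s_0+1$. Each term of the sum above skips one block, so (2.1) also gives
$$p_j=p_{j-1}+\sum_{s=1}^{s_0}e_sp_{j-s-1}+O(m^{-D-2}),\qquad e_s=E\xi_1\cdots\xi_s.$$

By Taylor's formula and (F1),
$$|e_1+\varrho^2/2|+|e_2|\le C\varrho^2(\varrho^\delta+1/\ell).$$
Use the recursion at $j-1$ to replace $p_{j-2}$ by $p_{j-1}$ in the leading term. For small $c$ and $j\ge s_0+2$, we obtain
$$|p_j|\le\Big(1-\frac{\varrho^2}2\Big)|p_{j-1}|+\frac{\varrho^2}8\sum_{s=1}^{s_0+2}2^{-s}|p_{j-s}|+Cm^{-D-2}.$$
Induction from $|p_j|\le1$ yields $|p_j|\le(1-\varrho^2/4)^{j-s_0-2}+C\varrho^{-2}m^{-D-2}$. Hence $|f(t)|=|p_\nu|\le e^{-t^2/8}+Cm^{-D-1}\le m^{-D}$. ∎

### 5.4. Proofs of Theorems 3.1–3.3

Take $m=m_1$. When $c_0$ is small, the condition $k\epsilon_m\le c_0$ forces $m$ to be large. Also $km\ge n/3$, so $\log n\asymp\log m$. Let $\mathbf Y=(Y_j/\sqrt m)_{j\le k}$, and let $\theta$ be given by (5.1).

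**Proof of Theorems 3.1 and 3.2.** For Theorem 3.1, take $\Lambda$ from Lemma 5.4. The quantity $\eta$ in Proposition 5.1 is then at most $C\eta_n(x)$.

For Theorem 3.2, condition (3.3) gives (5.17) with $\Lambda=\exp(cm^\tau)$. By (3.2) and Lemma 5.1(a),
$$\theta\ge\gamma(\theta)\ge\exp(-c_0m_2^\tau).\tag{5.19}$$
So in this case $\eta\le\epsilon_m$ when $c_0$ is small.

In both cases Lemma 5.3 gives (5.3) with $\epsilon=C\epsilon_m$. It remains to pass from $\mathbf Y$ to independent blocks.

By (F3) there is a vector $\mathbf Y^*$ with law $F^{\otimes k}$ such that
$$P(|\mathbf Y-\mathbf Y^*|>d^2)\le Cnd,\qquad d=\exp(-cm_2^\tau).$$
By (5.4) and Lemma 5.1(a),
$$P(|\mathbf Y^*|<d)\le(Cd)^k+(C/\Lambda)^k\le Cd+C\eta\gamma(\theta).$$
Since $m_2^\tau\ge\log^2n$, (5.19) shows that $nd/\gamma(\theta)$ and $kd/\theta$ are at most $\epsilon_m$ when $c_0$ is small.

Outside the two exceptional events, the unit vectors along $\mathbf Y$ and $\mathbf Y^*$ differ by at most $2d$. Hence, up to an error $C(\epsilon_m+\eta)\gamma(\theta)$, the probability $P(T_n\ge x)$ lies between the two numbers $F^{\otimes k}(\mathcal C(\theta\pm2d))$. Both cones have $b\ge1/2$, so Proposition 5.1 applies to them. By Lemma 5.1(b), $\gamma(\theta\pm2d)=\gamma(\theta)\{1+O(kd/\theta)\}$. This proves both theorems. ∎

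**Proof of Theorem 3.3.** Under (3.4), condition (5.17) holds for every $\Lambda\ge m^\kappa$ once $m$ is large. Letting $\Lambda\to\infty$ in Proposition 5.1 gives
$$F^{\otimes k}(\mathcal C(\theta))=\gamma(\theta)\{1+O(k\epsilon_m)\}$$
for all $x\ge1$. By the definition of $\psi$, the law of $\mathbf Y$ lies between $(1-\psi(m_2))^kF^{\otimes k}$ and $(1+\psi(m_2))^kF^{\otimes k}$. ∎

### 5.5. Proof of Theorem 3.4

Again write $m=m_1$.

*Part 1.* By Stirling's formula, the density $f_m$ of $S_m/\sqrt m$ satisfies
$$\log\{f_m(y)/\phi(y)\}=(y-y^3/3)/\sqrt m+O(1/m),\qquad|y|\le2.$$
At $x=k^{5/4}$ we have $\theta\le k^{-3/4}$. On the set $\mathcal C(\theta)\cap\{|V/\sqrt k-1|\le k^{-1/4}\}$, all coordinates are therefore uniformly $1+o(1)$. On this set $\prod_jf_m(y_j)/\phi(y_j)\to e^{2a/3}$ uniformly. Under the normal law $V$ is independent of the direction, so the set has normal measure $(1-o(1))\gamma(\theta)$.

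*Part 2.* The variable $S_m/\sqrt m$ lives on a lattice of span $h=2/\sqrt m$. Let $y_0$ be a lattice point nearest to $1$. Put
$$\vartheta^2=\frac{h^2\log k}{8\pi^2},\qquad U=\sum_j(Y_j/\sqrt m-y_0)^2.$$
By the de Moivre–Laplace theorem, lattice points within $\vartheta\log m$ of $y_0$ have mass $h\phi(1)\{1+o(k^{-1/4})\}$. By Poisson summation,
$$h\sum_{j\in\mathbb Z}e^{-j^2h^2/(2\vartheta^2)}\ge\vartheta\sqrt{2\pi}\,(1+2k^{-1/4}).$$
Hence, for large $n$,
$$Ee^{-U/(2\vartheta^2)}\ge(\vartheta e^{-1/2})^k(1+k^{-1/4})^k.\tag{5.20}$$

Let $\Gamma$ be the larger of $1$ and the supremum of $P(\mathbf Y\in\mathcal C(\theta))/\gamma(\theta)$ over $\vartheta/10\le\theta\le1/2$. These cones correspond to thresholds in $1\le x\le C\sqrt{n/\log k}$.

For $\theta\le1/2$, the event $U\le k\theta^2y_0^2$ implies $\mathbf Y\in\mathcal C(\theta)$. Its probability is thus at most $\Gamma\max(\theta,\vartheta/10)^{k-1}$. Since $y_0^{-k}\le C$, Stirling's formula gives
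$$Ee^{-U/(2\vartheta^2)}=\int_0^\infty P(U\le2\vartheta^2t)e^{-t}dt\le C\Gamma\sqrt k\,(\vartheta e^{-1/2})^{k-1}.$$
Here the range $t>ky_0^2/(8\vartheta^2)$ is bounded by $\int e^{-t}dt$ and is negligible. Comparison with (5.20) gives $\Gamma\ge c\vartheta k^{-1/2}(1+k^{-1/4})^k\to\infty$.

*Part 3.* Let $N_i$ be i.i.d. standard normal. Independently, let $\zeta_i$ be i.i.d., equal to $\pm1$ with probability $\pi_n/2$ each and to $0$ otherwise, where $\pi_n=(nx_n)^{-r}e^{-rn^\tau}$. Define
$$X_i=N_i+x_n\sum_{j=0}^{n-1}\zeta_{i-j}.$$
For $l<n$ we have $\Delta_r(l)\le2nx_n\pi_n^{1/r}=2e^{-n^\tau}$ and $\alpha(l)\le Cn\pi_n$. Both coefficients vanish for $l\ge n$. So (2.1), (2.2) and (3.1) hold with constants free of $n$, and the normal component gives (3.3).

With probability at least $\pi_n/4$, we have $\zeta_1=1$ while all other $\zeta_j$ with $2-n\le j\le n$ vanish. On that event $X_i=N_i+x_n$ throughout the sample. Then $T_n\ge x_n$ with conditional probability bounded away from zero. Thus $P(T_n\ge x_n)\ge c\pi_n$.

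Write $\Psi(x_n)=e^{-u_n}$. Lemma 5.1(a) gives $x_n\le\sqrt k\,e^{u_n/(k-1)}$. Since $k\ge2r+1$, it follows that $\log(1/\pi_n)\le u_n/2+O(n^\tau)$. As $u_n/n^\tau\to\infty$, we get $R_n(x_n)\to\infty$. ∎
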